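# Limits to resolving discrete inhibitory noise from firing time statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The spike train of a Leaky Integrate-and-Fire neuron depends on the amplitude distribution of its inhibitory post-synaptic potentials. We determine how far this dependence goes for a neuron with a supra-threshold DC drive and Poissonian inhibition. Suppose first that vanishingly small potentials may arrive at an infinite total rate, while the mean input and the noise intensity stay finite. Then, for every such drive, an infinite-dimensional family of inputs produces exactly the same spike train statistics. If the drive is close to threshold and the mean input lies midway between reset and threshold, even the noise intensity can change by a factor close to two with no effect on the statistics. At a finite input rate $R_i$ these examples give an exponential lower bound, whose exponent we show to be sharp. For a fixed neuron, and inputs with bounded first and third moments and bounded mean interspike interval, there is a fixed difference between inputs whose detection takes $e^{R_iT_0}$ spikes in the worst case, up to powers of $R_i$. No fixed difference takes more. Here $T_0$ is the firing period without inhibition.

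## Introduction

Spike times are often the only record of the synaptic input received by a neuron *in vivo*. For this reason many methods estimate the input of a Leaky Integrate-and-Fire (LIF) model from its interspike intervals (ISIs) [1–3]. Within the *diffusion approximation* (DA) the task is well posed: Vilela and Lindner proved that the firing rate and the coefficient of variation determine the mean input and the noise intensity [4].

Post-synaptic potentials of finite size call for a shot noise description. Exact results are available for exponentially distributed amplitudes [5–7], and the first passage problem with arbitrary jumps away from the threshold is solved in [8–10]. Olmi, Angulo-Garcia, Imparato and Torcini [11] obtained the rate, the coefficient of variation and the spectrum for several distributions of inhibitory post-synaptic potentials (IPSPs). They found that these statistics separate inputs which the DA treats as equal. They also noticed that uniform and truncated Gaussian amplitudes give nearly the same curves.

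However, these results leave open whether a finer statistic would always separate two inputs, and how many spikes this would take. Neighbouring problems suggest a positive answer. The amplitude distribution can be estimated from samples of the free membrane potential [12]. For a neuron without leak the ISI law determines any inhibitory input, of finite or infinite rate, because the two Laplace exponents are inverse functions [13, Ch. VII].

Here we show that the answer changes in the presence of a leak. We consider a supra-threshold DC drive and purely inhibitory noise. Theorems 1 and 2 construct different inputs, of infinite total rate but finite noise intensity, with the same ISI law. The first is explicit and hides the noise intensity itself, for drives near threshold. The second holds for every drive. Theorem 3 returns to the finite rates of [11] and finds, under moment bounds, the exact exponential growth of the worst-case number of spikes. We know of no earlier example or bound of either kind for this model.

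Theorem 1 uses Hutchinson's criterion for real zeros [14]. Theorem 2 uses asymptotically log-periodic solutions of an equation with rescaled argument. Such solutions are familiar from the pantograph equation [15], and a similar modulation makes the log-normal moment problem indeterminate [16]. Reading such equations as averaging identities is the point of view of [17].

## Models and Methods

### Model and generating function

Between IPSPs the membrane potential obeys $\tau\dot v=\mu_0-v$, with $\mu_0>v_{th}$. When it reaches $v_{th}$ the neuron fires and $v$ is reset to $v_{re}<v_{th}$. We measure time in units of $\tau$ and set

$$x=\frac{\mu_0-v}{\mu_0-v_{th}},\qquad b=\frac{\mu_0-v_{re}}{\mu_0-v_{th}}>1,\qquad T_0=\log b .$$

An *input* is a measure $\nu$ on $(0,\infty)$ with $m_1<\infty$, where $m_k=\int a^k\nu(da)$. The arrival times and amplitudes $(t_k,a_k)$ of the IPSPs form a Poisson process of intensity $dt\,\nu(da)$. After a reset,

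$$e^t x(t)=b+\sum_{t_k\le t}a_ke^{t_k}. \tag{1}$$

The ISI $T\ge T_0$ is the first time at which $x=1$. Successive ISIs are independent, so the law of $T$ fixes every statistic of the spike train.

The total mass of $\nu$ is $R=R_i\tau$, which may be infinite. The effective input and noise intensity of [11] are

$$\mu_T=\mu_0-(\mu_0-v_{th})m_1,\qquad \sigma^2=(\mu_0-v_{th})^2m_2 .$$

We write $\vartheta=s\,d/ds$ and define

$$\phi(s)=\int(1-e^{-as})\,\nu(da),\qquad g(s)=\exp\int_0^s\frac{\phi(u)}{u}\,du,\qquad f(s)=e^{-s}g(s).$$

The generating function of [11] is $Z_0(s)=e^{\mu_0s}/g((\mu_0-v_{th})s)$. The function $\phi=\vartheta\log g$ increases to $R$, and $\phi(s)/s$ decreases from $m_1$ to $0$. Hence $f$ is log-concave, $f(0)=1$ and $f$ decays exponentially.

Superposing inputs multiplies their functions $g$. An *exponential population* is an input of rate $1$ with exponentially distributed amplitudes. If their mean is $\bar a$, then $g=1+\bar as$.

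A tilde marks a second input. The letters $c,C$ denote positive constants, which may change from line to line, and $\asymp$ means that a ratio lies between two such constants.

The formulas in the first lemma are known [8, 9, 11]. We recall their derivation to cover infinite rates.

**Lemma 1.** *For every input and all $s,\lambda>0$,*

$$e^{-bs}g(s)=\mathbb E\big[e^{-se^T}g(se^T)\big], \tag{2}$$

$$q(\lambda):=\mathbb E\,e^{-\lambda T}=\frac{H_b(\lambda)}{H_1(\lambda)},\qquad H_x(\lambda)=\int_0^\infty s^{\lambda-1}e^{-xs}g(s)\,ds, \tag{3}$$

$$\mathbb E\,T=\int_0^\infty\big(1-e^{-(b-1)s}\big)f(s)\,\frac{ds}{s}<\infty. \tag{4}$$

*If the function $\tilde g$ of another input satisfies (2) with this same $T$, the two inputs have the same ISI law.*

*Proof.* By (1) and the exponential formula for Poisson processes, $g(se^t)\exp(-se^tx(t))$ is a martingale. Up to time $T$ it is at most $f(se^t)$, which is bounded and tends to zero. Optional stopping gives (2), with the expectation restricted to $T<\infty$. Letting $s\to0$ shows that this event has probability one.

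The Mellin transform of (2) is (3). Since $\lambda H_1(\lambda)\to1$ as $\lambda\to0$, we obtain (4). The same transform applied to $\tilde g$ gives $\tilde H_b/\tilde H_1=q$. ∎

If $g=\sum_n g_ns^n$ with $g_n\ge0$, integration term by term gives

$$q(\lambda)=b^{-\lambda}\frac{P_b(\lambda)}{P_1(\lambda)},\qquad P_x(\lambda)=\sum_n g_n(\lambda)_nx^{-n},\qquad (\lambda)_n=\frac{\Gamma(\lambda+n)}{\Gamma(\lambda)}. \tag{5}$$

For a given ISI law, (2) is linear in $g$. The difficulty is to find two solutions which both come from positive measures.

### Amplitude densities from analytic functions

Let $S_\alpha=\{s\ne0:|\arg s|<\alpha\}$, with $\pi/2<\alpha<\pi$. We use the following inversion theorem [18, Thm. 2.6.1]. If $F$ is analytic and $sF(s)$ is bounded in $S_\alpha$, then $F$ is the Laplace transform of

$$a\mapsto\frac1{2\pi i}\int e^{as}F(s)\,ds, \tag{6}$$

and this function extends analytically to $|\arg a|<\alpha-\pi/2$. The contour consists of the rays $\arg s=\pm\alpha'$, with $\pi/2<\alpha'<\alpha$, joined to the right of the origin by an arc of radius $1/|a|$.

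**Lemma 2.** *Let $\psi$ be analytic in $S_\alpha$ and real on the positive axis. Let $k_\psi$ denote (6) for $F=\vartheta^2\psi/s$.*

*(a) If $|\psi(s)|\le|s|^p$ with $p\ge0$, then $|k_\psi(a)|+|ak_\psi'(a)|\le C_{\alpha,p}\,a^{-p}$.*

*(b) If $\psi=s^\gamma$ with $\gamma>0$, then $k_\psi(a)=\gamma^2a^{-\gamma}/\Gamma(1-\gamma)$.*

*(c) If $|\psi(s)|\le C\min(1,|s|^\gamma)$ with $\gamma>1$, then multiplying $g$ by $e^\psi$ amounts to adding the signed density $k_\psi(a)/a$ to $\nu$.*

*Proof.* Cauchy's estimate gives $|\vartheta^2\psi|\le C|s|^p$ on the contour, and the substitution $s\mapsto s/a$ gives (a). Part (b) is Hankel's formula. In (c), the Laplace transform of $k_\psi$ is $(\vartheta\psi)'$. Integrating from $0$ gives $\vartheta\psi(s)=\int(1-e^{-as})k_\psi(a)\,da/a$. ∎

### Removal of the smallest IPSPs

Discarding small IPSPs shifts the firing time slightly on almost every path, so the obvious coupling gives no bound on the total variation distance $d_{TV}$. Instead we merge the small IPSPs into earlier large ones, which keeps the firing time fixed.

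**Lemma 3.** *Let the input have a positive $C^1$ density with*

$$a\nu(a)\le C,\qquad \nu'(a)\ge-C(1+1/a)\nu(a),\qquad \phi(s)=\kappa\log_bs+O(1)\quad(s\ge1), \tag{7}$$

*where $\kappa\ge1$. Let $T_c$ be the ISI when only amplitudes above $a_c\le1/2$ are kept. Then*

$$\nu(a_c,\infty)=\kappa\log_b(1/a_c)+O(1),\qquad d_{TV}(T,T_c)\le Ca_c\log(1/a_c).$$

*Proof.* The first claim holds because $a\nu(a)\le C$ implies $|\phi(1/a_c)-\nu(a_c,\infty)|\le C$.

Take $0<a_c'<a_c$, and let $T'$ be the ISI with cut-off $a_c'$. By (3), $T'\to T$ in law as $a_c'\to0$. Since $d_{TV}$ is lower semicontinuous, it suffices to bound $d_{TV}(T',T_c)$ uniformly in $a_c'$.

Call an IPSP *small* if its amplitude is in $(a_c',a_c]$, and *large* if it exceeds $a_c$. Divide time into blocks $I_j=[jT_0,(j+1)T_0)$. Let $A_j$ be the greatest large amplitude in $I_j$ and $u_j$ its arrival time. Put $A_j=0$ if there is none. Let $\mathcal G$ be the event that $A_j>0$ whenever $(j+1)T_0\le T'$.

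On $\mathcal G$, treat each small IPSP $(t,a)$ with $t\le T'$ as follows. If $t\in I_{j+1}$, add $ae^{t-u_j}$ to $A_j$. If $t\in I_0$, add $ae^{t-u_0}$ to $A_0$. Then delete all small IPSPs. Let $\Delta_j$ be the total added to $A_j$.

The right side of (1) does not decrease on $[T_0,T']$, and it is unchanged at $T'$. No spike can occur before $T_0$. Thus the new configuration contains only large IPSPs and still fires at time $T'$.

Now condition on everything except the values of the nonzero $A_j$. These are then independent, each with density proportional to $\nu$ on a half-line. The vector $(\Delta_j)$ is a function of $T'$ and takes countably many values, each with finitely many nonzero entries. Our map is therefore a translation on each of countably many pieces. The images of the pieces are disjoint, since the image determines $T'$. Hence, for any Borel set $B$,

$$\mathbb P(T_c\in B)\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\mathbf 1_{T'\in B}\prod_{j:\Delta_j>0}\frac{\nu(A_j+\Delta_j)}{\nu(A_j)}\Big].$$

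By (7), the product is at least $1-C\sum_j\Delta_j(1+1/A_j)$. Also $\Delta_j\le b^2D_j$, where $D_j$ is the sum of the small amplitudes in $I_j\cup I_{j+1}$. The variables $D_j$, $A_j$ and the event $\{T'\ge jT_0\}$ are mutually independent. Summing over $j$ gives

$$\mathbb P(T'\in B)-\mathbb P(T_c\in B)\le\Big(1+\frac{\mathbb ET'}{T_0}\Big)\Big(\mathbb P(A_0=0)+C\,\mathbb ED_0\;\mathbb E[1+A_0^{-1};A_0>0]\Big).$$

Here $\mathbb ET'\le\mathbb ET$ by (4), and $\mathbb ED_0\le Ca_c$. For $a_c\le a\le1$ we have $\mathbb P(A_0\le a)=b^{-\nu(a,\infty)}\le Ca$. So $\mathbb P(A_0=0)\le Ca_c$, and the last expectation is at most $C\log(1/a_c)$. ∎

### Comparison of two inputs

For two inputs put $\ell=\log(\tilde g/g)$ and $w_s(y)=e^{-s(y-b)}g(sy)/g(s)$, and define $\tilde w_s$ likewise. Let $Y=e^T$ and $\tilde Y=e^{\tilde T}$. Equation (2) says that $\mathbb Ew_s(Y)=\mathbb E\tilde w_s(\tilde Y)=1$. We write $\operatorname{osc}$ for the supremum minus the infimum.

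**Lemma 4.** *Let $S\ge2$ and $\eta\le1/4$. Suppose that $|\mathbb E\tilde w_s(Y)-1|\le\eta$ for $1\le s\le S$, and that $g(u),\tilde g(u)\le\eta\,e^{(1-1/b)u}$ for $u\ge b^2S$. Then*

$$\operatorname*{osc}_{[1,S]}\ell\le2T_0\operatorname*{osc}_{[S,b^2S]}(\tilde\phi-\phi)+8\eta\,(2+\log_bS). \tag{8}$$

*Proof.* Let $1\le s\le S$. If $sy>b^2S$, then $bs\le sy/b$, so $w_s(y),\tilde w_s(y)\le\eta$. Therefore

$$1-2\eta\le\frac{\mathbb E[\tilde w_s(Y);\,sY\le b^2S]}{\mathbb E[w_s(Y);\,sY\le b^2S]}\le\frac{1+\eta}{1-\eta}.$$

This quotient is an average of $e^{\ell(u)-\ell(s)}$ over $u\in[bs,b^2S]$. By continuity, some $s'$ in that interval has $|\ell(s')-\ell(s)|\le4\eta$. Iterating, every $s\in[1,S]$ reaches $[S,b^2S]$ in at most $1+\log_bS$ such steps.

Next take $s=S$. Since $\vartheta\ell=\tilde\phi-\phi$, the mean value theorem gives a point of $[S,b^2S]$ where $|\tilde\phi-\phi|\le4\eta/T_0$. The oscillation of $\ell$ on that interval is thus at most $2T_0\operatorname{osc}(\tilde\phi-\phi)+8\eta$. Adding the two estimates gives (8). ∎

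## Results

We first give the explicit example, then the construction for arbitrary drive, and finally the bounds at finite rate.

### Different noise intensities with the same firing statistics

Put $m=(b+1)/2$, $\Sigma=1+1/m$ and $\Pi=1/(2m^2)$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $b_0$ with the following property. Let $b\ge b_0$ and $\mu_T=(v_{re}+v_{th})/2$. For every $\sigma^2$ with*

$$1\le\frac{\sigma^2}{(\mu_0-\mu_T)^2}\le2-\varepsilon$$

*there is an input with effective value $\mu_T$ and noise intensity $\sigma^2$ such that*

$$q(\lambda)=b^{-\lambda}\,\frac{\Pi}{\lambda^2+\Sigma\lambda+\Pi}. \tag{9}$$

*The input is a superposition of exponential populations with means $\bar a_k\asymp b^{-k/2}$, $k\ge1$.*

The law (9) is that of $T_0$ plus two independent exponential times. It does not depend on $\sigma^2$.

*Proof.* ***The recurrence.*** From $\lambda(\lambda)_n=(\lambda)_{n+1}-n(\lambda)_n$ we obtain

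$$(\lambda^2+\Sigma\lambda+\Pi)(\lambda)_n=(\lambda)_{n+2}+(\Sigma-2n-1)(\lambda)_{n+1}+(n^2-\Sigma n+\Pi)(\lambda)_n .$$

By (5), equation (9) follows if, with $g_{-1}=g_{-2}=0$,

$$d_ng_n=b^2g_{n-2}-b(2n-1-\Sigma)g_{n-1},\qquad d_n=\Pi b^n-(n^2-\Sigma n+\Pi). \tag{10}$$

We have $d_0=0$, $d_1=b/m^2$ and $d_2=0$. Taking $g_0=1$ forces $g_1=m$. For $n=2$ the right side of (10) is $b^2-b(2m-1)=0$. Hence $g_2$ is free. We choose

$$g_2=\frac{m^2}{y+2},\qquad 2\le y\le4/\varepsilon,$$

and define the other coefficients by (10). This is possible for large $b$, since $d_n=\Pi b^n(1+O(n^2b^{2-n}))$ for $n\ge3$.

***Size of the coefficients.*** In this step the implied constants depend only on $\varepsilon$. The ratios $r_n=g_n/g_{n-1}$ satisfy $r_1=m$, $r_2=m/(y+2)$ and

$$r_nr_{n-1}=\frac{b^2}{d_n}\Big(1-(2n-1-\Sigma)\frac{r_{n-1}}b\Big),\qquad n\ge3 .$$

We claim that, uniformly in $j\ge0$,

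$$r_{3+2j}=y\,b^{-j}\big(1+O(1/b)\big),\qquad r_{4+2j}=\frac{b^{-j}}{2y}\big(1+O(1/b)\big). \tag{11}$$

The cases $n=3,4$ give this for $j=0$. For $n\ge4$ write $r_nr_{n-1}=\Pi^{-1}b^{2-n}(1+\eta_n)$. Then

$$\eta_n=O\big(n^2b^{2-n}+n|r_{n-1}|/b\big),\qquad r_{n+1}=\frac{r_{n-1}}b\,\frac{1+\eta_{n+1}}{1+\eta_n}.$$

If $r_3,\dots,r_n$ lie within a factor two of their leading terms, then $|\eta_4|+\dots+|\eta_{n+1}|=O(1/b)$, uniformly in $n$. This gives (11) for $r_{n+1}$ and closes the induction for large $b$.

In particular all $g_n$ are positive, and $g=\sum g_ns^n$ is entire of order zero. Moreover $r_n/r_{n+1}\ge4$ for all $n$ when $b$ is large. Indeed, this quotient equals $y+2$ for $n=1$, is $2y^2(1+O(1/b))$ for odd $n\ge3$, and is of order $b$ for even $n$.

***Positivity of the input.*** We follow Hutchinson's argument [14]. At $s_n=(r_nr_{n+1})^{-1/2}$, the terms $g_ks_n^k$ at least double at each step up to $k=n$, and at least halve afterwards. So the Taylor polynomial of degree $N\ge3$ has sign $(-1)^n$ at $-s_n$ for $1\le n\le N$. It therefore has one zero in each interval $(-s_n,-s_{n-1})$, where $s_0=0$, and no others.

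The theorems of Hurwitz and Hadamard now give

$$g(s)=\prod_{k\ge1}(1+\bar a_ks),\qquad s_{k-1}\le1/\bar a_k\le s_k .$$

This is the function $g$ of a superposition of exponential populations. For fixed $b$, (11) gives $\bar a_k\asymp b^{-k/2}$. Finally,

$$m_1=g_1=m,\qquad m_2=2\sum_k\bar a_k^2=2(g_1^2-2g_2)=\frac{2y}{y+2}\,m^2 .$$

The first equality places $\mu_T$ at the midpoint. The second covers the stated range of $\sigma^2$. ∎

The midpoint is the only value of $\mu_T$ at which inputs with $m_3<\infty$ can hide $\sigma^2$. To see this we continue to negative $\lambda$, in the spirit of the exponential moments used in [2]. For such inputs $g$ is $C^3$ at zero, so $H_x/\Gamma$ extends analytically to $\operatorname{Re}\lambda>-3$. Its values at $-1$ and $-2$ are $x-m_1$ and $(x-m_1)^2-m_2/2$. Evaluating $H_b\tilde H_1=H_1\tilde H_b$ at these points, after division by $\Gamma^2$, gives

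$$m_1=\tilde m_1,\qquad (m_2-\tilde m_2)(b+1-2m_1)=0 .$$

### Identical firing statistics for any DC drive

Theorem 1 concerns a slowly firing neuron. The next result puts no restriction on $b$. It starts from any finite superposition of exponential populations, for instance the exponential input of [11] with integer $R_i\tau$, and adds an arbitrarily weak background.

**Theorem 2.** *Let $b>1$, $\varepsilon>0$ and $\gamma\in\{5/2,9/2,13/2,\dots\}$. Let $\nu_*$ be a finite superposition of exponential populations. One can add to $\nu_*$ a background input with $m_1+m_2<\varepsilon$ so that the resulting input $\nu$ has the following property.*

*There is an infinite-dimensional real normed space of functions $h$ such that, whenever $\|h\|$ is small enough, $\tilde g=g(1+h)$ belongs to an input $\tilde\nu$. These inputs are distinct. They all have the same ISI law and the same moments $m_k$ for integers $1\le k<\gamma$. Their densities satisfy (7) with $\kappa=1$, and*

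$$a\tilde\nu(a)\asymp\min(1,a^{-\gamma}). \tag{12}$$

*Proof.* Choose $0<\beta<\pi/6$ with $\cos2\beta>b^{-1/2}$. We use a wide sector $\mathcal W=S_{\pi-\beta/2}$ and a narrower one $\mathcal S=S_{\pi/2+\beta}$.

***Step 1: the background.*** Define

$$G(s)=\prod_{k\ge0}(1+b^{-k}s),\qquad u(s)=s^\gamma\,\frac{G(b^{-\gamma}s)}{G(s)} .$$

For $z\in\mathcal W$ we have $|1+z|\ge(1+|z|)e^{-C\min(|z|,1/|z|)}$. Hence $|G(s)|\ge c\,G(|s|)$ in $\mathcal W$. The identity $G(bs)=(1+bs)G(s)$ gives

$$\frac{u(bs)}{u(s)}=\frac{b^\gamma+bs}{1+bs}=1+O(1/|s|),$$

so $u$ is bounded in $\mathcal W$. For small $\delta>0$, the function $\psi=\log(1+\delta u)$ thus satisfies

$$|\psi(s)|\le C\delta\min(1,|s|^\gamma),\qquad|\psi(s)-\delta s^\gamma|\le C\delta|s|^{\gamma+1}$$

in $\mathcal W$, with $C$ independent of $\delta$.

By Lemma 2(c), $B=G(1+\delta u)$ corresponds to the density

$$\sum_{k\ge0}b^ke^{-b^ka}+\frac{k_\psi(a)}a . \tag{13}$$

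Our values of $\gamma$ have $\Gamma(1-\gamma)>0$. So Lemma 2(a,b) gives $k_\psi(a)\ge c\delta a^{-\gamma}$ for $a\ge A$, with $A$ independent of $\delta$. On $(0,A]$ the sum in (13) is at least $c/a$, while $|k_\psi|\le C\delta$. Fix $\delta$ so small that (13) is positive and comparable to $a^{-1}\min(1,a^{-\gamma})$.

Set $g(s)=g_*(s)B(\theta s)$, where $g_*$ is the polynomial belonging to $\nu_*$. The factor $\theta$ rescales the background amplitudes, and we fix it so small that the background has $m_1+m_2<\varepsilon$.

The resulting input $\nu$ satisfies (12), and $|a\nu'(a)|\le C\nu(a)$ by Lemma 2(a). Since $\vartheta\log G=\log_bs+O(1)$ for $s\ge1$ and $\vartheta\psi$ is bounded, (7) holds with $\kappa=1$. We record three further properties.

- We have $g=\sum_{n\in\{0,\frac12,1,\dots\}}g_ns^n$ with $g_n\ge0$, and $|g(s)|\ge c\,g(|s|)$ in $\mathcal W$.
- In $\mathcal W$, $|\log g(s)|\le C\log^2(2+|s|)$. Hence $g_n\le Ce^{-cn^2}$, and $|g'/g|\le C|s|^{-1/2}$ for large $s\in\mathcal S$.
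- For some $\rho_0>0$, as $s\to\infty$ in $\mathcal W$,

$$\frac{g(bs)}{g(s)}=\frac{bs}{\rho_0}\big(1+O(1/|s|)\big). \tag{14}$$

***Step 2: the ISI density.*** The decay of $g_n$ makes $P_x$, and hence $q$, meromorphic in $\mathbb C$. For $\lambda\in\mathcal W$ with $|\lambda|\ge1$,

$$\Big|\frac{(\lambda)_n}{\lambda^n}-1\Big|\le e^{Cn^2/|\lambda|}-1 .$$

For integer $n$ this follows by expanding $\prod_{j<n}(1+j/\lambda)$. For half-integer $n$ one also uses $(\lambda)_{1/2}=\lambda^{1/2}(1+O(1/|\lambda|))$.

Let $x\in\{1,b\}$, $y=|\lambda|/x$ and $\omega^2=2C/|\lambda|$. With $Z$ a standard Gaussian variable, we obtain

$$|P_x(\lambda)-g(\lambda/x)|\le\mathbb E\,g(ye^{\omega Z})-g(y).$$

Since $\vartheta\phi\le\sup_aa\nu(a)<\infty$, we have $g(ye^w)\le g(y)e^{\phi(y)w+Cw^2}$ for real $w$. For large $|\lambda|$ the right side above is therefore at most $Cg(y)|\lambda|^{-1}\log^2|\lambda|$. Using $|g(\lambda/x)|\ge c\,g(y)$, (5) and (14), we find

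$$b^\lambda q(\lambda)=\frac{\rho_0}\lambda+O(|\lambda|^{-3/2})\qquad(\lambda\to\infty\text{ in }\mathcal W). \tag{15}$$

Apply (6) in a translate $\lambda_0+\mathcal W$ with $\lambda_0$ large, taking $\alpha'=\pi-3\beta/4$. It follows that $T-T_0$ has a density $\rho$, analytic in $|\arg t|<\pi/2-\beta$, and that in this sector

$$|\rho(t)-\rho_0|\le C|t|^{1/2}e^{C|t|}. \tag{16}$$

***Step 3: other solutions of (2).*** The function $g(1+h)$ solves (2) if $h=Kh$, where

$$Kh(s)=\int_0^\infty\mathcal N\,e^{-\zeta}h(z)\,d\zeta,\qquad z=bs+\zeta,\qquad t=\log\frac z{bs},\qquad \mathcal N=\frac{\rho(t)\,g(z)}{z\,g(s)} .$$

For complex $s\in\mathcal S$ we integrate along the ray

$$\zeta=re^{i\chi},\qquad \chi=\frac{2\beta}{\pi/2+\beta}\arg s .$$

Then $|\chi|<2\beta$ and $|\arg(\zeta/s)|<\pi/2-\beta$. Consequently $z\in\mathcal S$, the point $t$ lies in the domain of $\rho$, and

$$|z|^2\ge b^2|s|^2+r^2,\qquad|t|\le r/|s|,\qquad e^{|t|}\le C|z/s| .$$

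By Cauchy's theorem the ray can be held fixed when $s$ varies slightly. Thus $K$ maps bounded analytic functions to analytic functions.

By (14), (16) and the bound on $g'/g$, for large $|s|$,

$$|\mathcal N-1|\le C|s|^{-1/2}e^{r/4}. \tag{17}$$

Consider the analytic functions on $\mathcal S\cap\{|s|>s_0\}$ with finite norm $\sup|s|^{1/2}|h(s)|$. On this Banach space

$$\|K\|\le b^{-1/2}\Big(\frac1{\cos2\beta}+Cs_0^{-1/2}\Big)<1$$

for large $s_0$. The functions $e_j(s)=\cos(2\pi j\log_bs)$, $j\ge1$, are bounded in $\mathcal S$. They satisfy $e_j(bs)=e_j(s)$ and $e_j'=O(1/|s|)$. By (17), $Ke_j-e_j$ has finite norm. Therefore

$$h_j=e_j+(1-K)^{-1}(Ke_j-e_j)$$

solves $h_j=Kh_j$. These solutions are real on the positive axis. They are linearly independent, because $h_j-e_j\to0$ at infinity. Let $V$ be their real span.

Since $|z|\ge b|s|$, the equation $h=Kh$ extends each $h\in V$ to $|s|>s_0/b$, then to $|s|>s_0/b^2$, and so to all of $\mathcal S$. We claim that, with $L>0$ independent of $h$,

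$$|h(s)|\le C_h(1+1/|s|)^L\qquad(s\in\mathcal S). \tag{18}$$

For $|s|\le s_0$, (16) and the subexponential growth of $g$ give $|\mathcal Ne^{-\zeta}|\le C|z/s|^{L_0}|z|^{-1}e^{-r/4}$ for some $L_0$. The ratio $Q=(1+1/|z|)/(1+1/|s|)$ obeys both

$$Q\le Q_0:=\frac{s_0+1/b}{s_0+1}<1\qquad\text{and}\qquad Q\le(1+|z|)\,|s/z| .$$

Using the second bound for $L_0+1$ factors, we get

$$\int_0^\infty|\mathcal Ne^{-\zeta}|\,Q^L\,dr\le CQ_0^{L-L_0-1}\int_0^\infty\frac{|s|\,dr}{|s|^2+r^2}\le1$$

for large $L$. Induction over the successive extensions proves (18).

***Step 4: solutions that vanish at the origin.*** Let $V_p$ consist of the $h\in V$ with $\int_0^1h(s)^2s^{-2p-1}ds<\infty$. By (18), $V_{-L-1}=V$. We show that $V_{p+1/2}$ has finite codimension in $V_p$.

For $h\in V_p$ put $F=fh$ and $F_1=(1-e^{-(b-1)s})F$. The equation $h=Kh$ reads $F(s)-F_1(s)=\mathbb EF(se^T)$. For large $\operatorname{Re}\lambda$ the Mellin transforms therefore satisfy

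$$\hat F=\frac{\hat F_1}{1-q}.$$

Here $\hat F$ is analytic for $\operatorname{Re}\lambda>-p$, and $\hat F_1$ for $\operatorname{Re}\lambda>-p-1$. In the strip $-p-\frac12\le\operatorname{Re}\lambda\le-p+1$, Plancherel's theorem bounds the $L^2$ norms of $\hat F_1$ on vertical lines. By (15), $q\to0$ at both ends of the strip, so $1-q$ has finitely many zeros there.

Require $\hat F_1$ to vanish at these zeros, with multiplicity. This imposes finitely many linear conditions on $h$. Under them, $\hat F$ is analytic in the strip, with bounded $L^2$ norms on vertical lines. By the Paley–Wiener theorem for a strip [19], such a function is the Mellin transform of a function whose product with $s^{\operatorname{Re}\lambda}$ lies in $L^2(ds/s)$ throughout the closed strip. That function must be $F$, so $h\in V_{p+1/2}$.

It follows that every $V_p$ is infinite-dimensional.

We now pass to pointwise bounds. Let $p>0$, $h\in V_p$ and $0<s\le1$. By (18) and Cauchy's estimate, $|h'(s)|\le Cs^{-L-1}$. So $|h|\ge|h(s)|/2$ on an interval ending at $s$, of relative length $c|h(s)|s^L$. The definition of $V_p$ then gives

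$$|h(s)|\le Cs^{p'},\qquad p'=(2p-L)/3 .$$

Write $s=e^{-\xi+i\omega}$ and $\alpha=\pi/2+\beta$. On the half-strip $\xi>0$, $0<\omega<\alpha$, the function

$$\log|h|+p'\xi-(p'+L)\,\xi\omega/\alpha$$

is subharmonic. It is bounded above on the boundary and grows at most linearly. By the Phragmén–Lindelöf principle it is bounded above. Negative $\omega$ is handled by symmetry.

For $|\omega|\le\pi/2+\beta/2$, the resulting exponent $p'-(p'+L)|\omega|/\alpha$ exceeds $\gamma$ once $p$ is large. Fix such a $p$. Then

$$\|h\|=\sup_{S_{\pi/2+\beta/2}}\frac{|h(s)|}{\min(1,|s|^\gamma)}$$

is finite on $V_p$. This is the normed space in the theorem.

***Step 5: positivity.*** For small $\|h\|$, apply Lemma 2 to $\psi=\log(1+h)$. The function $g(1+h)$ corresponds to the density $\tilde\nu(a)=\nu(a)+k_\psi(a)/a$, where

$$|k_\psi(a)|+|ak_\psi'(a)|\le C\|h\|\min(1,a^{-\gamma}).$$

Since $\nu$ satisfies (12), $\tilde\nu$ is positive and satisfies (12) for small $\|h\|$. We also have $\tilde\phi-\phi=\vartheta\psi=O(\min(1,s^\gamma))$. This completes (7) and shows that the moments of integer order below $\gamma$ agree.

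Different $h$ give different $\tilde g$, hence different inputs. By Lemma 1 they all have the ISI law of $\nu$. ∎

In both theorems the density grows like $1/a$ at small amplitudes. This order cannot be lowered.

**Corollary.** *Two inputs whose densities are $o(1/a)$ as $a\to0$ are equal if they give the same neuron the same ISI law.*

*Proof.* Equal laws give $\mathbb E\tilde w_s(Y)=1$. Since $\log g$ and $\log\tilde g$ are $o(u)$, Lemma 4 applies with $\eta$ exponentially small in $S$. The hypothesis gives $\vartheta\phi(s)=\int ase^{-as}\nu(da)\to0$ as $s\to\infty$, and likewise for $\tilde\phi$. So the right side of (8) tends to zero as $S\to\infty$. Hence $\phi=\tilde\phi$ on $[1,\infty)$, and $\nu=\tilde\nu$. ∎

### Number of spikes needed at a finite input rate

Let $n(\nu,\tilde\nu)$ be the least number of ISIs from which some test decides between two inputs with both error probabilities at most $1/3$. Let $d_H$ be the $L^2$ distance between the square roots of the two ISI laws. The standard testing bounds are

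$$\frac1{3\,d_{TV}}\le n(\nu,\tilde\nu)\le\frac C{d_H^2}. \tag{19}$$

The first holds because $d_{TV}$ is subadditive on products. The second holds because the errors of the likelihood ratio test sum to at most $(1-d_H^2/2)^n$.

Fix $M,\varepsilon>0$ and a continuous function $W$ with $|W(a)|\le a^2$. Consider the inputs with total rate at most $R$ and with $m_1,m_3,\mathbb ET\le M$. Let $n^*(R)$ be the supremum of $n(\nu,\tilde\nu)$ over pairs of such inputs with

$$\Big|\int W\,d\nu-\int W\,d\tilde\nu\Big|\ge\varepsilon. \tag{20}$$

A compactly supported $W$ measures the rate of IPSPs in a fixed range of amplitudes. The choice $W=a^2$ measures the noise intensity.

**Theorem 3.** *Fix $b>1$. The following bounds hold for all large $R$, with constants independent of $R$.*

*(a) There are $M$, $\varepsilon$ and a $W$ with compact support in $(0,\infty)$ for which $n^*(R)\ge c\,b^R/R$.*

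*(b) For every $M$, $\varepsilon$ and $W$, one has $n^*(R)\le CR^2b^R$.*

*(c) If $b$ is large enough and $W=a^2$, there are $M$ and $\varepsilon$ for which $n^*(R)\ge c\,b^{R/2}/R$.*

In physical units $b^R=e^{R_iT_0}$. This is the mean number of ISIs one must wait to see an interval in which no IPSP arrives.

*Proof.* (a) Take two distinct inputs from Theorem 2 with $\gamma=9/2$, and a compactly supported $W$ that separates them. Cut off each input at the amplitude that leaves total rate exactly $R$. By Lemma 3 both cut-offs are of order $b^{-R}$, and both ISI laws lie within $CRb^{-R}$ of the common original law.

Truncation does not increase $m_1$, $m_3$ or $\mathbb ET$. For large $R$ it leaves the integrals of $W$ unchanged. Now apply (19).

(c) Take two inputs from Theorem 1 with different $\sigma^2$. Their densities are $\sum_k\bar a_k^{-1}e^{-a/\bar a_k}$ with $\bar a_k\asymp b^{-k/2}$. So $a\nu(a)$ and $a^2|\nu'(a)|$ are bounded, $a\nu(a)\ge c$ on $(0,1]$, and $\phi(s)=2\log_bs+O(1)$. On $[1,\infty)$ the ratio $-\nu'/\nu$ is bounded, because $\nu$ is log-convex.

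Thus (7) holds with $\kappa=2$. We argue as in (a), with cut-offs of order $b^{-R/2}$. Truncation changes $m_2$ by an amount that tends to zero.

(b) We first show that (20) implies $\operatorname{osc}_{[1,2]}\ell\ge\delta$, for some $\delta>0$ independent of $R$. Otherwise take a sequence of pairs along which the oscillation tends to zero. The measures $a\nu(da)$ and $a\tilde\nu(da)$ have bounded masses and second moments. Along a subsequence they converge weakly on $[0,\infty)$ to limits $\pi$ and $\tilde\pi$.

The limits of $\phi$ and $\tilde\phi$ agree on $[1,2]$. Their derivatives are the Laplace transforms of $\pi$ and $\tilde\pi$, so $\pi=\tilde\pi$. Since $|W(a)/a|\le a$ is uniformly integrable, this contradicts (20).

Next, $\tilde\phi-\phi$ has total variation at most $2R$. Let $J=\lceil8T_0R/\delta\rceil$. Among the values $S=R^2b^{2j}$, $0\le j<J$, there is one for which the first term on the right of (8) is at most $\delta/2$. For this value, $\log_bS\le CR$.

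For $u\ge1$ we have $g(u),\tilde g(u)\le e^Mu^R$. As $S\ge R^2$, the second hypothesis of Lemma 4 holds with $\eta=c/R$, for any fixed $c$ and all large $R$. If $c$ is small, the first hypothesis must fail, since (8) would give $\operatorname{osc}_{[1,2]}\ell<\delta$. Hence, for some $s$,

$$|\mathbb E\tilde w_s(Y)-1|>c/R. \tag{21}$$

It remains to bound $\tilde w_s$. Since $\tilde f$ is log-concave with $\tilde f(0)=1$, for $y\ge b$ we have

$$\tilde w_s(y)=\frac{\tilde g(bs)}{\tilde g(s)}\cdot\frac{\tilde f(sy)}{\tilde f(bs)}\le b^R\max\tilde f .$$

Let the maximum be attained at $s^*$. Then $\tilde f\ge1$ on $[0,s^*]$, so (4) bounds $s^*$ in terms of $M$ and $b$. Thus $\max\tilde f\le e^{Ms^*}\le C$.

Because $\mathbb E\tilde w_s(\tilde Y)=1$, the triangle inequality in $L^2$ gives

$$\Big|\sqrt{\mathbb E\tilde w_s(Y)}-1\Big|\le Cb^{R/2}d_H .$$

With (21) this yields $d_H^2\ge cR^{-2}b^{-R}$, and (19) completes the proof. ∎

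Part (b) compares two inputs to the same neuron. If the neuron is unknown too, exact coincidences occur already at finite rate. Take $v_{re}=5$ mV, $v_{th}=10$ mV, and exponential IPSPs of mean $1.25$ mV arriving at $100$ Hz.

- For $\tau=20$ ms and $\mu_0=12.5$ mV we have $b=3$ and $g=(1+s/2)^2$. Then $P_1=(\lambda+1)(\lambda+4)/4$ and $P_3=(\lambda+4)(\lambda+9)/36$.
- For $\tau=10$ ms and $\mu_0=10.625$ mV we have $b=9$ and $g=1+2s$.

With time measured in units of $20$ ms, (5) gives $q(\lambda)=3^{-\lambda}(1+\lambda/9)/(1+\lambda)$ for both neurons.

## Conclusions

The dependence of the firing statistics on the IPSP distribution, found in [11], cannot be strengthened to a separation of all inhibitory inputs with finite noise intensity. For every supra-threshold DC drive there are distinct inputs, of infinite total rate, that no spike train statistic can tell apart. Their densities grow like $1/a$ at small amplitudes, and densities that are $o(1/a)$ admit no such pair. For drives near threshold the ambiguity reaches the noise intensity, which the DA recovers from two moments of the ISI [4].

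At finite rates the same examples make the required recording exponentially long. For a fixed neuron and under the stated bounds, the worst case needs $e^{R_iT_0}$ spikes, up to powers of $R_i$. The lower bound applies to every estimator, since an estimate of $\int W\,d\nu$ with error below $\varepsilon/2$ yields a test. It does not apply when the amplitudes are known to belong to a given parametric family.

Three questions remain open. Theorem 2 gives no explicit size for the difference between the inputs. For the noise intensity alone, at large $b$, the exponent is known only to lie between $R_iT_0/2$ and $R_iT_0$. Finally, we have not treated the second setting of [11], in which exponentially distributed excitatory potentials drive the firing.
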